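# Order-optimal mean-risk bounds for data-driven stochastic optimization over a confidence region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs whose distribution is known up to a parameter in a compact set, given $R$ i.i.d. observations. Rebennack (2022) proposed minimizing the likelihood-weighted expected loss over a confidence region of level $1-\alpha$. He showed that, for every Lipschitz a-priori density, the resulting mean-risk exceeds the optimum by at most $\alpha$ plus a term that has order $R^{-1/2}$ in regular models. Under the same hypotheses, we prove a finite-sample bound that is never larger. If the expected loss is uniformly Lipschitz and semiconcave in the parameter, and the region is centered near a sub-Gaussian estimator, the new bound is $O(\alpha\log(e/\alpha)/R+R^{-3/2})$. No convexity, uniqueness or margin condition on the decisions is needed. Gaussian examples show that neither term can be improved in order. For a sufficiently large Lipschitz constant, we also characterize the programs in this class on which no decision function beats the rate $R^{-3/2}$. They include a Newsvendor and a reliability problem.

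**Keywords** Data-driven stochastic optimization · Distributional ambiguity · Bayesian approach · Minimax regret · Semiconcavity

## 1 Introduction

When the distribution in a stochastic program has to be learned from data, the Bayesian approach gives an optimal decision once an a-priori distribution is chosen. Often there is no good basis for that choice. One then looks for a single decision function that is nearly optimal for many a-priori distributions at once.

Rebennack [9] proposed such a function, denoted by $B^*$. It minimizes the expected loss, averaged with likelihood weights over a confidence region in the parameter set $\Theta$. His main theorem states that, for any a-priori distribution $W$ with $l$-Lipschitz density, the mean-risk $R_W$ satisfies
$$R_W(B^*)\le R_W(d)+\alpha+\eta^*(\alpha)\,\lambda(\Theta)\,l\qquad\text{for all decision functions } d. \tag{1}$$
Here $\lambda$ is Lebesgue measure and $\eta^*(\alpha)$ measures the estimation error. In regular models, $\eta^*(\alpha)$ decreases no faster than $R^{-1/2}$. At a fixed confidence level, the term $\alpha$ does not decrease at all.

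The proof of (1) bounds the difference in expected loss between two decisions by one. We show that the decisions being compared are much closer than that on average over the parameter, even when the optimal decision jumps. The contributions are as follows.

- Under the hypotheses of [9], we replace each error term in (1) by one that is never larger (Theorem 1).
- Under a one-sided second-order condition in the parameter and sub-Gaussian estimation, the error becomes $O(\alpha\log(e/\alpha)/R+R^{-3/2})$ (Theorem 2 and Corollary 1). Rougher losses and Hölder densities are covered as well.
- The standard Bayesian solution has the smallest possible worst-case error, up to a factor independent of the program, the model and $R$ (Proposition 1). Under the assumptions of Corollary 1 and for large enough $l$, we determine on which programs that error has order exactly $R^{-3/2}$ (Theorem 3).
- In a Gaussian model, both terms of the new bound are attained up to constants. On suitable smooth programs, the naïve and the distributionally robust solutions lose at least a constant times $1/R$ (Theorem 4).

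Section 2 gives the setting and reviews earlier work. Section 3 introduces estimators and confidence regions. Upper bounds are proved in Sect. 4 and lower bounds in Sect. 5. Section 6 treats the two examples of [9], and Sect. 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$ and $\pi[F]=\int F\,d\pi$.

## 2 The optimization problem under distributional ambiguity

Let $\Theta\subset\mathbb R^m$ be compact, with $\lambda(\Theta)>0$, and contained in a ball of radius $D$. The random vector $\xi$ has distribution $P_\theta$ for an unknown $\theta\in\Theta$. Decisions $x$ belong to a non-empty compact set $\mathbb X\subset\mathbb R^n$. As in [9], the loss $Q$ is normalized so that
$$g(x,\theta):=\mathbb E_\theta[Q(x,\xi)]\in[0,1].$$

**Assumption 1** The function $g$ is Borel and continuous in $x$. The data consist of $R$ i.i.d. copies of $\xi$, with jointly measurable density $f_R(y|\theta)$ relative to a $\sigma$-finite measure $dy$.

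This assumption is in force throughout. The *regret* of $x$ at $\theta$ is
$$r(x,\theta):=g(x,\theta)-\min_{x'\in\mathbb X}g(x',\theta)\in[0,1].$$
We fix a measurable selection $x_\theta$ with $r(x_\theta,\theta)=0$. A *decision function* is a measurable map $d$ from the data to $\mathbb X$.

**Definition 1** For an a-priori distribution $W$ with density $w$, the *mean-risk* and the *excess mean-risk* of $d$ are
$$R_W(d):=\int_\Theta\mathbb E_\theta[g(d,\theta)]\,w(\theta)\,d\theta,\qquad \operatorname{Exc}_W(d):=R_W(d)-\inf_{d'}R_W(d').$$

Differences of mean-risks are unchanged when $g$ is replaced by $r$.

Fix $\beta\in(0,1]$. Let $\mathcal W(l)$ consist of the distributions on $\Theta$ whose density satisfies $|w(\theta)-w(\tau)|\le l\|\theta-\tau\|^\beta$. The case treated in [9] is $\beta=1$. Every such density obeys
$$\lambda(\Theta)\,w\le\Gamma:=\max\{2,\ 1+l\lambda(\Theta)(2D)^\beta\}. \tag{2}$$
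We write $U$ for the uniform distribution on $\Theta$ and set
$$\mathcal M_R(l):=\inf_d\sup_{W\in\mathcal W(l)}\operatorname{Exc}_W(d),\qquad \mathcal E_R:=\inf_d\frac1{\lambda(\Theta)}\int_\Theta\mathbb E_\theta[r(d,\theta)]\,d\theta.$$
Thus $\mathcal M_R(l)$ is the best error that any decision function could have in a statement like (1). The quantity $\mathcal E_R$ is the value of perfect information that remains after sampling, under $U$.

### 2.1 Bayesian approaches

In robust Bayesian analysis, $\mathcal M_R(l)$ is called a Gamma-minimax regret [2]. The closest result to ours is (1). From its proof we keep two ideas: splitting the mean-risk at the boundary of the confidence region, and subtracting a data-dependent constant from $w$.

Wu et al. [11] prove consistency and asymptotic normality for Bayesian formulations of stochastic programs. In estimation with Kullback–Leibler loss, the risks of Bayes estimators for smooth positive a-priori densities differ by terms of order $R^{-2}$; see Hartigan [6]. Those expansions concern a fixed smooth density and a smooth loss. They are not uniform over $\mathcal W(l)$.

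Xu and Raginsky [12] bound quantities like $\mathcal E_R$, for which the benchmark knows $\theta$. Our benchmark knows only $W$.

### 2.2 Minimax and naïve approaches

Distributionally robust methods optimize against the worst distribution in an ambiguity set [5]. The naïve, or plug-in, approach replaces $\theta$ by an estimator. Fast rates for the latter are usually derived from margin conditions [1, 7].

De Lara and Gossner [4] relate the value of information to the curvature of the optimal value function. For linear objectives, Yang and Yuan [13] show that local minimax regret is governed by a symmetric second difference of that function. They obtain order $R^{-1/2}$ at kinks and $R^{-1}$ at ordinary smooth points. Second differences also drive our Theorem 2, together with the classical fact that minimization preserves semiconcavity [3]. We integrate them over $\Theta$ and use them to control all nearly optimal decisions simultaneously.

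## 3 Estimators and confidence regions

Estimators take values in $\Theta$. The construction in [9] produces an estimator $T_o$ and a data-dependent radius $\varepsilon$ such that
$$H:=\{\theta\in\Theta:\|\theta-T_o\|\le\varepsilon\}\quad\text{satisfies}\quad P_\theta(\theta\notin H)\le\alpha\quad\text{for all }\theta\in\Theta.$$
Any such pair is allowed here.

**Definition 2** ([9]) For data $y$, let $\pi_y$ be the distribution on $H(y)$ with density $f_R(y|\cdot)/Z(y)$, where $Z(y)=\int_{H(y)}f_R(y|\theta)\,d\theta$. Then $B^*(y)$ is a measurably chosen minimizer of $\pi_y[g(x,\cdot)]$ over $x\in\mathbb X$. For $H=\Theta$ and $\alpha=0$, this is the *standard Bayesian solution* $B$.

By Tonelli's theorem, $Z(y)$ is finite for almost all $y$. If $Z(y)\in\{0,\infty\}$, we let $\pi_y$ be the point mass at $T_o(y)$.

We measure the quality of an estimator $T$ by its uniform error quantiles
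$$q_T(u):=\inf\Big\{t\ge0:\ \sup_{\theta\in\Theta}P_\theta(\|T-\theta\|>t)\le u\Big\},\qquad 0<u<1.$$

**Lemma 1** *If $F\ge0$ is nondecreasing and $P_\theta(A)\le a\le1$, then*
$$\mathbb E_\theta\big[F(\|T-\theta\|)\mathbf 1_A\big]\le\int_0^aF(q_T(u))\,du.$$

*Proof* The error $\|T-\theta\|$ is stochastically dominated by $q_T(u)$ with $u$ uniform on $(0,1)$. Since $F\circ q_T$ is nonincreasing, for all $z\ge0$,
$$P_\theta\big(A,\ F(\|T-\theta\|)>z\big)\le\min\big\{a,\ \lambda\{u:F(q_T(u))>z\}\big\}=\lambda\{u<a:F(q_T(u))>z\}.$$
Integrate over $z$. □

## 4 The mean-risk of the confidence region solution

### 4.1 A modulus for the regret

**Definition 3** For $\theta\in\Theta$ and $t\ge0$, let
$$\kappa(\theta,t):=\sup\big\{r(x,\tau')-2r(x,\tau):\ x\in\mathbb X,\ \tau,\tau'\in\Theta,\ \operatorname{diam}\{\theta,\tau,\tau'\}\le2t\big\}.$$
Put $\omega_W(t):=\int_\Theta\kappa(\theta,t)w(\theta)\,d\theta$ and $\omega:=\omega_U$.

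These functions take values in $[0,1]$ and are nondecreasing in $t$. As a partial supremum of a Borel function, $\kappa$ is universally measurable. The factor 2 is what allows $\omega(t)$ to have order $t^2$ rather than $t$. Taking $x=x_\tau$ gives
$$r(x_\tau,\theta)\le\kappa(\theta,\|\tau-\theta\|/2). \tag{3}$$

For the next two lemmas, fix $z\in\Theta$ and define
$$k(\theta):=\sup\big\{r(x,\tau')-2r(x,\tau):\ x\in\mathbb X,\ \tau,\tau'\in\Theta,\ \max\{\|\tau-z\|,\|\tau'-z\|\}\le\|\theta-z\|\big\}.$$
Then $k$ is a nondecreasing function of $\|\theta-z\|$, and
$$0\le k(\theta)\le\kappa(\theta,\|\theta-z\|). \tag{4}$$
For a distribution $\pi$ on $\Theta$, let $x_\pi$ be any minimizer of $\pi[r(x,\cdot)]$.

**Lemma 2** *For every $\theta\in\Theta$,*
$$r(x_\pi,\theta)\le2\pi[k]+\int\max\{k(\theta),k(\tau)\}\,\pi(d\tau)\le k(\theta)+3\pi[k].$$

*Proof* Since $r(x_z,z)=0$, we have $r(x_z,\cdot)\le k$. Hence $\pi[r(x_\pi,\cdot)]\le\pi[k]$. By the definition of $k$,
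$$r(x_\pi,\theta)\le2r(x_\pi,\tau)+\max\{k(\theta),k(\tau)\}.$$
Integrate with respect to $\pi(d\tau)$. □

The next lemma bounds the cost of ignoring the density $w$. It needs no lower bound on $w$.

**Lemma 3** *Let $W\in\mathcal W(l)$, $b\ge0$ and $\ell(\theta):=l(\|\theta-z\|^\beta-b)_+$. For every $x\in\mathbb X$,*
$$\pi\big[(r(x_\pi,\cdot)-r(x,\cdot))\,w\big]\le4lb\,\pi[r(x_\pi,\cdot)]+20\,\pi[k\ell]. \tag{5}$$

*Proof* We may assume $\bar w:=\pi[w]>0$. Let $\pi'$ have density $w/\bar w$ with respect to $\pi$. The left side of (5) is largest at $x=x_{\pi'}$. Write $r_1=r(x_\pi,\cdot)$ and $r_2=r(x_{\pi'},\cdot)$.

Put $v:=\ell+\pi[\ell]$. From $|w-w(z)|\le lb+\ell$ we get
$$|w-\bar w|\le2lb+v.$$
Let $w_0:=(\bar w-2lb)_+$. Because $w_0\,\pi[r_1-r_2]\le0$ and $r_1,r_2\ge0$,
$$\pi[(r_1-r_2)w]\le\pi[r_1(w-w_0)_+]+\pi[r_2(w_0-w)_+]. \tag{6}$$

We have $w-w_0\le4lb+v$. By Lemma 2, the first term on the right of (6) is at most
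$$4lb\,\pi[r_1]+\pi\big[(k+3\pi[k])\,v\,\mathbf 1_{\{w>w_0\}}\big].$$

The second term vanishes if $\bar w\le2lb$. Otherwise, $w\le2\bar w+v$ and $(w_0-w)_+\le\min\{v,\bar w\}$. Lemma 2, applied to $\pi'$, then gives
$$r_2\le k+3\pi'[k]\le k+6\pi[k]+3\pi[kv]/\bar w.$$
In either case, the second term is at most
$$\pi\big[(k+6\pi[k])\,v\,\mathbf 1_{\{w<w_0\}}\big]+3\pi[kv].$$

The sum of the two bounds is at most $4lb\,\pi[r_1]+4\pi[kv]+6\pi[k]\pi[v]$. Both $k$ and $\ell$ are nondecreasing functions of $\|\theta-z\|$, so Chebyshev's association inequality gives $\pi[k]\pi[\ell]\le\pi[k\ell]$. Thus $\pi[kv]$ and $\pi[k]\pi[v]$ are each at most $2\pi[k\ell]$, and (5) follows. □

### 4.2 The main bound for $B^*$

Define
$$\eta:=\frac1{\lambda(\Theta)}\int_\Theta\mathbb E_\theta\big[\|T_o-\theta\|^\beta\,\mathbf 1_{\{\theta\in H\}}\big]\,d\theta.$$
For $\beta=1$, this is bounded by the expected radius of $H$ and by the root mean squared error of $T_o$, whether these are averaged or maximized over $\theta$. Hence $\eta\le\eta^*(\alpha)$.

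**Theorem 1** *Let Assumption 1 hold. For every $W\in\mathcal W(l)$, every estimator $T$ and every $b\ge0$,*
$$\begin{aligned}\operatorname{Exc}_W(B^*)\le{}&\min\Big\{\alpha,\ 3\int_0^\alpha\omega_W(q_{T_o}(u))\,du\Big\}\\&+l\,\lambda(\Theta)\min\Big\{\eta,\ 4b\,\mathcal E_R+20\int_0^1\big(q_T(u)^\beta-b\big)_+\,\omega(q_T(u))\,du\Big\}.\end{aligned} \tag{7}$$

*Proof* Fix a decision function $d$. Splitting according to whether $\theta\in H$, and using $r\ge0$, we obtain $R_W(B^*)-R_W(d)\le I_{\rm out}+I_{\rm in}$, where
$$I_{\rm out}=\int_\Theta\mathbb E_\theta\big[r(B^*,\theta)\mathbf 1_{\{\theta\notin H\}}\big]w(\theta)\,d\theta,$$
$$I_{\rm in}=\int Z(y)\,\pi_y\big[(r(B^*(y),\cdot)-r(d(y),\cdot))\,w\big]\,dy.$$

*1. Outside the region.* Since $r\le1$, we have $I_{\rm out}\le\alpha$.

For the other bound, apply Lemma 2 with $z=T_o(y)$ and $\pi=\pi_y$. If $\theta\notin H(y)$, then $k(\tau)\le k(\theta)$ for all $\tau\in H(y)$. By (4),
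$$r(B^*(y),\theta)\le3k(\theta)\le3\kappa(\theta,\|T_o(y)-\theta\|).$$
Lemma 1, with $F=\kappa(\theta,\cdot)$ and $A=\{\theta\notin H\}$, bounds the expectation in $I_{\rm out}$ by $3\int_0^\alpha\kappa(\theta,q_{T_o}(u))\,du$. Integration against $w$ gives the first minimum in (7).

*2. Inside the region.* By the definition of $B^*$, replacing $w$ by $w-w(T_o(y))$ does not decrease $I_{\rm in}$. Regrets differ by at most one, so $I_{\rm in}\le l\lambda(\Theta)\eta$. This is the argument of [9].

Next, apply Lemma 3 with $z=T(y)$ and $\pi=\pi_y$. Using (4) and enlarging $H(y)$ to $\Theta$ in the second term yields
$$I_{\rm in}\le4lb\int Z(y)\,\pi_y[r(B^*(y),\cdot)]\,dy+20\,l\int_\Theta\mathbb E_\theta\Big[\big(\|T-\theta\|^\beta-b\big)_+\kappa(\theta,\|T-\theta\|)\Big]d\theta.$$
The first integral does not decrease if we replace $B^*$ by any other decision function and then enlarge $H(y)$ to $\Theta$. It is therefore at most $\lambda(\Theta)\mathcal E_R$. For the second integral, use Lemma 1 with $a=1$ and $F(t)=(t^\beta-b)_+\kappa(\theta,t)$, and integrate over $\theta$. □

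Three comments are in order.

(i) For $\beta=1$, the first entries of the two minima already imply (1).

(ii) The estimator $T$ and the number $b$ occur only in the analysis. They are not needed to compute $B^*$.

(iii) If $g$ is jointly continuous, then $\kappa(\theta,t)\to0$ uniformly as $t\to0$. If also $T_o$ is uniformly consistent, the bound with $T=T_o$ and $b=0$ tends to zero at every fixed confidence level.

### 4.3 The size of the modulus

**Assumption 2** There are $s\in[0,2]$ and $G,M\ge0$ with the following property. For all $x\in\mathbb X$ and $\tau\in\Theta$, there is a vector $p_{x,\tau}$ with $\|p_{x,\tau}\|\le G$ such that
$$g(x,\theta)\le g(x,\tau)+p_{x,\tau}^\top(\theta-\tau)+M\|\theta-\tau\|^s\qquad\text{for all }\theta\in\Theta\setminus\{\tau\}.$$

This always holds with $s=0$, $G=0$ and $M=1$. For $s=2$, it is what we mean by a uniformly Lipschitz and semiconcave expected loss.

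**Remark 1** The case $s=2$ often follows from smoothness of the model alone. Let $\Theta$ be convex and let the density $f(\xi|\theta)$ be twice continuously differentiable in $\theta$. By Taylor's formula, it suffices that
$$\int|Q(x,\xi)|\,\|\nabla_\theta f(\xi|\theta)\|\,d\xi\le G,\qquad\int|Q(x,\xi)|\,\|\nabla^2_\theta f(\xi|\theta)\|\,d\xi\le2M$$
for all $x$ and $\theta$. No derivative of $Q$ is involved.

Let $A_\Theta$ be the sum of the $(m-1)$-dimensional volumes of the projections of $\Theta$ onto the $m$ coordinate hyperplanes. For $m=1$, let $A_\Theta=1$.

**Theorem 2** *Under Assumptions 1 and 2, $\omega(t)\le C_g\,t^s$ for all $t>0$, where*
$$C_g:=3\Big(1-\frac s2\Big)M+\frac{40\,m\,A_\Theta}{\lambda(\Theta)}\big(GD^{2-s}+sMD\big).$$

*Proof* Translate $\Theta$ so that $\|\theta\|\le D$ on $\Theta$. The function $\omega$ is constant on $[D,\infty)$, so we may assume $t\le D$.

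*1. Convex functions.* Put $K=sMt^{s-2}$ and $\delta=(1-s/2)Mt^s$. The weighted arithmetic-geometric mean inequality gives $M\|v\|^s\le\frac K2\|v\|^2+\delta$. For $\theta\in\mathbb R^m$, define
$$\tilde g(x,\theta):=\inf_{\tau\in\Theta}\Big\{g(x,\tau)+p_{x,\tau}^\top(\theta-\tau)+\frac K2\|\theta-\tau\|^2\Big\}.$$
On $\Theta$ we have $g-\delta\le\tilde g\le g$. The functions
$$c_x(\theta):=\frac K2\|\theta\|^2-\tilde g(x,\theta),\qquad\phi:=\sup_{x\in\mathbb X}c_x$$
are suprema of affine functions with bounded intercepts and slopes $K\tau-p_{x,\tau}$. They are therefore convex and $S$-Lipschitz on $\mathbb R^m$, with $S=G+KD$. On $\Theta$, the function $\phi-c_x$ differs from $r(x,\cdot)$ by at most $\delta$.

*2. Reflection.* Convexity gives
$$2c_x(\tau)-c_x(\tau')\le c_x(2\tau-\tau')\le\phi(2\tau-\tau').$$
Hence, for $\tau,\tau'\in\Theta$,
$$r(x,\tau')-2r(x,\tau)\le3\delta+\phi(\tau')+\phi(2\tau-\tau')-2\phi(\tau). \tag{8}$$
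The right side does not depend on $x$.

*3. Second differences.* Fix $\theta\in\Theta$ and a subgradient $p$ of $\phi$ at $\theta$. The function $\psi(v):=\phi(\theta+v)-\phi(\theta)-p^\top v$ is convex and nonnegative. Affine terms cancel on the right of (8), so that side is at most
$$3\delta+\psi(\tau'-\theta)+\psi(2\tau-\tau'-\theta).$$
If $\operatorname{diam}\{\theta,\tau,\tau'\}\le2t$, the two arguments have norms at most $2t$ and $4t$.

With the unit vectors $e_j$, put
$$N_j(\theta,u):=\phi(\theta+ue_j)+\phi(\theta-ue_j)-2\phi(\theta)=\psi(ue_j)+\psi(-ue_j).$$
The ball $\{\|v\|\le\rho\}$ lies in the convex hull of the points $\pm\sqrt m\rho e_j$. On this ball, therefore, $\psi\le\sum_jN_j(\theta,\sqrt m\rho)$. It follows that
$$\kappa(\theta,t)\le3\delta+\sum_{j=1}^m\big(N_j(\theta,2\sqrt m\,t)+N_j(\theta,4\sqrt m\,t)\big). \tag{9}$$

*4. Integration.* If $F$ is convex and $S$-Lipschitz on $\mathbb R$, then $F''$ is a nonnegative measure of mass at most $2S$, and
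$$F(z+u)+F(z-u)-2F(z)=\int(u-|z-z'|)_+\,F''(dz').$$
The integral of this expression over $z\in\mathbb R$ is at most $2Su^2$. Apply this along each coordinate line meeting $\Theta$. Then (9) yields
$$\omega(t)\le3\delta+\frac{40\,m\,A_\Theta}{\lambda(\Theta)}\,St^2.$$
Finally, $St^2=Gt^2+sMDt^s\le(GD^{2-s}+sMD)t^s$. □

### 4.4 Asymptotic analysis

**Assumption 3** There is $\sigma>0$ such that, for each $R$ and with $h:=\sigma/\sqrt R$, some estimator $T$ satisfies
$$P_\theta(\|T-\theta\|>t)\le\exp(1-t^2/h^2)\qquad\text{for all }\theta\in\Theta,\ t\ge0.$$
If $\alpha>0$, we also require $\|T_o-T\|\le h\sqrt{\log(e/\alpha)}$.

The ball of radius $h\sqrt{\log(e/\alpha)}$ around $T$ is a confidence region of level $1-\alpha$. The second requirement thus only asks that $T_o$ lie in it. It also covers the intersection of $V$ regions of level $1-\alpha/V$ used in [9], provided one of them is such a ball. In that case $\sigma$ grows by a factor depending on $V$.

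**Corollary 1** *Under Assumptions 1–3, for every $R$ and every $W\in\mathcal W(l)$,*
$$\operatorname{Exc}_W(B^*)\le C_g\left[24\,\Gamma\,\alpha\Big(\frac{\sigma^2\log(e/\alpha)}R\Big)^{s/2}+67\,l\,\lambda(\Theta)\Big(\frac{\sigma^2}R\Big)^{(s+\beta)/2}\right]. \tag{10}$$
*For the standard Bayesian solution $B$, the first term is absent.*

*Proof* Assumption 3 gives $q_T(u)\le h\sqrt{\log(e/u)}$. For $u\le\alpha$, it also gives $q_{T_o}(u)\le2h\sqrt{\log(e/u)}$. By (2), $\omega_W\le\Gamma\omega$. Jensen's inequality yields
$$\int_0^\alpha(\log(e/u))^{s/2}du\le\alpha\,(2\log(e/\alpha))^{s/2},\qquad\int_0^1(\log(e/u))^{(s+\beta)/2}du\le5^{3/4},$$
where we used $\int_0^1(\log(e/u))^2du=5$. Insert these estimates and Theorem 2 into (7), with $b=0$. □

For $s=2$ and $\beta=1$, the bound is $O(\alpha\log(e/\alpha)/R+R^{-3/2})$. The choice $\alpha=R^{-1/2}/\log R$ makes it $O(R^{-3/2})$.

## 5 Lower bounds and comparison with other approaches

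### 5.1 The standard Bayesian approach

We first compare $B$ and $B^*$ with the best possible decision function. The argument adapts the midpoint idea from interval minmax regret optimization [8].

**Proposition 1** *Under Assumption 1, for every $W\in\mathcal W(l)$,*
$$\operatorname{Exc}_W(B)\le\Gamma\,\mathcal M_R(l),\qquad\operatorname{Exc}_W(B^*)\le\Gamma\Big(\mathcal M_R(l)+3\int_0^\alpha\omega(q_{T_o}(u))\,du\Big).$$

*Proof* By (2), $w':=(\Gamma/\lambda(\Theta)-w)/(\Gamma-1)$ is the density of some $W'\in\mathcal W(l)$. Moreover, $U=\frac1\Gamma W+\frac{\Gamma-1}\Gamma W'$. The function
$$\Phi(d):=\frac1\Gamma\operatorname{Exc}_W(d)+\frac{\Gamma-1}\Gamma\operatorname{Exc}_{W'}(d)$$
differs from $R_U(d)$ by a constant, and $\inf\Phi\le\mathcal M_R(l)$. Hence
$$\operatorname{Exc}_W(d)\le\Gamma\,\Phi(d)\le\Gamma\big(\mathcal M_R(l)+\operatorname{Exc}_U(d)\big).$$
Now bound $\operatorname{Exc}_U$ by Theorem 1 with $l=0$. □

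### 5.2 The optimal rate for a given program

By (3), Lemma 1 and Theorem 2, the naïve solution $x_T$ has average regret $O(R^{-s/2})$ under Assumptions 1–3. Thus $\mathcal E_R=O(R^{-s/2})$. The next theorem says that the second term of (10) has the optimal order exactly when this estimate does.

**Theorem 3** *Fix a program and a model satisfying Assumptions 1–3 with $s>0$, and let $\Theta$ have non-empty interior. There is $l_0>0$, depending only on $\Theta$ and $\beta$, such that for every fixed $l\ge l_0$,*
$$\liminf_{R\to\infty}R^{(s+\beta)/2}\mathcal M_R(l)>0\quad\Longleftrightarrow\quad\liminf_{R\to\infty}R^{s/2}\mathcal E_R>0.$$

*Proof* Suppose first that $\mathcal E_R/h^s\to0$ along a subsequence. Theorem 1 for $B$, with $b=(Nh)^\beta$, gives
$$\frac{\mathcal M_R(l)}{l\lambda(\Theta)h^{s+\beta}}\le4N^\beta\frac{\mathcal E_R}{h^s}+20C_g\int_0^1\big((\log(e/u))^{\beta/2}-N^\beta\big)_+(\log(e/u))^{s/2}\,du.$$
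Let $R\to\infty$ along the subsequence, and then let $N\to\infty$. This proves "$\Rightarrow$".

Conversely, suppose that $\mathcal E_R\ge c\,h^s$ for some $c>0$ and all large $R$. We construct densities with narrow bumps on a lattice. A decision maker who knows the lattice can then improve on $T$ by rounding.

*1. The densities.* Choose disjoint closed balls $K_1,K_2\subset\Theta$ of radius $2\rho$. Choose Lipschitz probability densities $w_1,w_2$ supported in the concentric balls of radius $\rho$. Take $l_0$ so that both are $\beta$-Hölder with constant $l_0/2$.

Let $\delta\in(0,1]$ and $N\ge4$ be constants to be fixed below. For $z\in[0,Nh)^m$, put
$$\Lambda_z:=z+Nh\,\mathbb Z^m,\qquad v_z(\theta):=\frac l2\big(\delta h-\operatorname{dist}(\theta,\Lambda_z)\big)_+^\beta.$$
For large $R$, we have $a_z:=\int_\Theta v_z\le1$ for all $z$. Then $(1-a_z)w_i+v_z$ is the density of a distribution $W_{i,z}\in\mathcal W(l)$. The average of $v_z(\theta)$ over uniform $z$ does not depend on $\theta$. By scaling, it equals $c'lh^\beta$, with $c'=c'(\delta,N,m,\beta)>0$.

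*2. Rounding.* Let $S_z:=\{\theta\in\Theta:\operatorname{dist}(\theta,\Lambda_z)\le\delta h\}$, which is non-empty for large $R$. Let $T_z$ be a measurably chosen point of $S_z$ nearest to $T$.

For $\theta\in S_z$ and $\Delta:=\|T-\theta\|$, we have $\|T_z-\theta\|\le2\Delta$. Balls of radius $\delta h$ around distinct lattice points are at least $Nh/2$ apart. So if $\Delta<Nh/4$, then $T_z$ and $\theta$ lie in the same ball. By (3),
$$r(x_{T_z},\theta)\le\kappa(\theta,\delta h)+\kappa(\theta,\Delta)\mathbf 1_{\{\Delta\ge Nh/4\}}=:Y_\theta\qquad(\theta\in S_z).$$
The variable $Y_\theta$ is defined for all $\theta\in\Theta$ and does not depend on $z$. By Lemma 1 and Theorem 2,
$$\frac1{\lambda(\Theta)}\int_\Theta\mathbb E_\theta[Y_\theta]\,d\theta\le C_gh^s\Big(\delta^s+\int_0^1(\log(e/u))^{s/2}\mathbf 1_{\{\log(e/u)\ge N^2/16\}}\,du\Big).$$
Fix $\delta$ and $N$, independently of $R$, so that this is at most $c\,h^s/4$.

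*3. Comparison.* Given $d$, let $d'$ equal $d$ when $T\in K_i$ and $x_{T_z}$ otherwise. On the support of $w_i$, we have $P_\theta(T\notin K_i)\le e^{1-\rho^2/h^2}$. Comparing $d$ with $d'$ therefore gives
$$\operatorname{Exc}_{W_{i,z}}(d)\ge\int_\Theta v_z(\theta)\,\mathbb E_\theta\big[\mathbf 1_{\{T\notin K_i\}}\,r(d,\theta)-Y_\theta\big]\,d\theta-e^{1-\rho^2/h^2}.$$
Average the right side over $z$ and $i\in\{1,2\}$. Since $T$ lies outside at least one of the two balls, we obtain
$$\mathcal M_R(l)\ge c'lh^\beta\lambda(\Theta)\Big(\frac{\mathcal E_R}2-\frac{c\,h^s}4\Big)-e^{1-\rho^2/h^2}\ge\frac{cc'l\lambda(\Theta)}4h^{s+\beta}-e^{1-\rho^2/h^2}.$$
The last term is exponentially small in $R$. □

For $s=2$, the condition on $\mathcal E_R$ can be checked by the standard two-point method [10].

**Lemma 4** *Suppose there are a ball $\Theta'\subset\Theta$, a unit vector $v$ and $c,C,t_0>0$ such that, for all $\theta\in\Theta'$, $0<t\le t_0$ and $x\in\mathbb X$,*
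$$\theta+tv\in\Theta,\qquad\operatorname{KL}(P_\theta\,\|\,P_{\theta+tv})\le Ct^2,\qquad r(x,\theta)+r(x,\theta+tv)\ge ct^2.$$
*Then $\liminf_{R\to\infty}R\,\mathcal E_R>0$.*

*Proof* For large $R$, take $t=(2CR)^{-1/2}$. By Pinsker's inequality, the two sampling distributions are within total variation distance $1/2$. Thus, for every $d$,
$$\mathbb E_\theta[r(d,\theta)]+\mathbb E_{\theta+tv}[r(d,\theta+tv)]\ge ct^2/2.$$
Integration over $\Theta'$ gives $2\lambda(\Theta)\mathcal E_R\ge\lambda(\Theta')\,ct^2/2$. □

### 5.3 The confidence level, the naïve and the robust approach

Let $\xi\sim\mathcal N(\theta,I_2)$ and $\Theta=[-\frac12,\frac12]^2$. Let $T_o=T$ be the projection of the sample mean onto $\Theta$, and take
$$\varepsilon=\rho/\sqrt R,\qquad\rho:=\sqrt{2\log(1/\alpha)}.$$
Then $H$ has level $1-\alpha$, and Assumption 3 holds with $\sigma^2=2$. The *distributionally robust solution* $d_{\rm rob}$ minimizes $\max_{\theta\in H}g(x,\theta)$.

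**Theorem 4** *In this model, let $s\in[0,2]$. Each inequality below holds for some program satisfying Assumption 2 with $G=M=1$. The program may depend on the inequality, on $R$ and on $\alpha$.*

*(a) If $R\ge16$ and $0<l\le2R^{\beta/2}$, then*
$$\mathcal M_R(l)\ge\frac l{700}\,R^{-(s+\beta)/2}-e^{-R/32}.$$
*For $s=2$, a single program serves for all $R$ and $l$.*

*(b) If $48e^{-R/32}\le\alpha\le1/e$, then*
$$\operatorname{Exc}_U(B^*)\ge\frac\alpha{192}\Big(\frac{\rho^2}R\Big)^{s/2},\qquad\operatorname{Exc}_U(d_{\rm rob})\ge\frac1{80}\Big(\frac{\rho^2}R\Big)^{s/2},\qquad\operatorname{Exc}_U(x_T)\ge\frac1{80}R^{-s/2}.$$

*Proof* *1. The programs.* Take $\nu\ge1$ and $c\in[0,1]$, and put $a=\nu^{-s}$ and $\gamma=\nu/\sqrt R$. A decision is a pair $x=(j,\varphi)\in\{0,1,2\}\times[0,2\pi]$. Its reward is
$$\chi(x,\theta)=\begin{cases}c,&j=0,\\ \cos(\nu\theta_j-\varphi),&j=1,2,\end{cases}$$
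and its expected loss is $g=\frac a2(1-\chi)$. This $g$ comes from a continuous loss, because
$$\mathbb E_\theta\big[e^{\nu^2/2}\cos(\nu\xi_j-\varphi)\big]=\cos(\nu\theta_j-\varphi).$$
The normalization in [9] also makes $\max g=1$. To match it, one can add a dominated decision of constant loss one, which changes nothing below.

For $s\le1$, Assumption 2 holds with $p_{x,\tau}=0$, since
$$|g(x,\theta)-g(x,\tau)|\le a\min\{1,\nu\|\theta-\tau\|\}\le\|\theta-\tau\|^s.$$
For $s>1$, let $p_{x,\tau}$ be the gradient, whose norm is at most $a\nu/2\le1$. The Taylor remainder is at most $a\min\{\nu\|\theta-\tau\|,\nu^2\|\theta-\tau\|^2\}\le\|\theta-\tau\|^s$.

*2. Reduction to the sample mean.* Write $y$ for the sample mean and $n_R$ for the density of $\mathcal N(0,I_2/R)$. Put
$$J_w(x,y):=\int_\Theta\chi(x,\theta)\,w(\theta)\,n_R(y-\theta)\,d\theta.$$
The residuals are independent of the sample mean, and their law does not depend on $\theta$. With $\mathbb E$ denoting expectation over them,
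$$\operatorname{Exc}_W(d)=\frac a2\,\mathbb E\int_{\mathbb R^2}\Big(\max_xJ_w(x,y)-J_w(d,y)\Big)dy. \tag{11}$$
The integrand is nonnegative, so we keep only $y\in Y:=[-\frac14,\frac14]^2$.

Let $Z\sim\mathcal N(0,I_2)$. The densities below are given by formulas on all of $\mathbb R^2$, and we set
$$\hat J_w(x,y):=\mathbb E\big[\chi(x,y+Z/\sqrt R)\,w(y+Z/\sqrt R)\big].$$
For $y\in Y$, we have $P(y+Z/\sqrt R\notin\Theta)\le e^{-R/32}$. For $w=1$, replacing $J$ by $\hat J$ therefore changes a difference between two decisions by at most $2e^{-R/32}$. The same bound holds for the average of such differences over two nonnegative densities whose average is one. Note also that
$$\max_\varphi\hat J_1((j,\varphi),y)=v:=e^{-\gamma^2/2}\qquad(j=1,2).$$

*3. Proof of (a).* Take $c=0$. Take $\nu=1$ if $s=2$, and $\nu=\sqrt R$ otherwise. In both cases, $\gamma\le1$ and $a\gamma^2=R^{-s/2}$. With $\delta=lR^{-\beta/2}/2\le1$, the densities
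$$w_\pm(\theta)=1\pm\delta\sin(\sqrt R\,\theta_1)$$
define members of $\mathcal W(l)$. Put $u=\delta e^{-1/2}\sin(\sqrt R\,y_1)$. From $\mathbb E[\cos(\gamma Z_1)\cos Z_1]=e^{-(1+\gamma^2)/2}\cosh\gamma$, we get
$$\hat J_{w_\pm}((1,\nu y_1),y)=v(1\pm u\cosh\gamma),\qquad\hat J_{w_\pm}((2,\nu y_2),y)=v(1\pm u),$$
with angles taken modulo $2\pi$.

Choose $j=1$ for the sign with $\pm u\ge0$, and $j=2$ for the other sign. The average value is $v+\frac v2|u|(\cosh\gamma-1)$. A decision that does not depend on the sign has average value at most $v$. The gap is at least $\frac{\delta\gamma^2}{4e}|\sin(\sqrt R\,y_1)|$. For $R\ge16$,
$$\int_Y|\sin(\sqrt R\,y_1)|\,dy\ge\int_Y\sin^2(\sqrt R\,y_1)\,dy\ge\frac1{16}.$$
By (11), every $d$ satisfies
$$\frac12\sum_\pm\operatorname{Exc}_{W_\pm}(d)\ge\frac a2\Big(\frac{\delta\gamma^2}{64e}-\frac12e^{-R/32}\Big).$$
Since $256e<700$, part (a) follows.

*4. Proof of (b).* Here $2\le\rho^2\le R/16$, so for $y\in Y$ the region $H$ is the full disc around $y$.

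Suppose that, for all $y\in Y$, a method values the best decision with $j\ne0$ at some number $v'\in[0,1]$ with $v'\ne v$. Take $c=(v+v')/2$. The method then chooses wrongly between $j=0$ and $j\ne0$, and loses at least $|v-v'|/2$ in $\hat J_1$. By (11), its excess mean-risk under $U$ is at least
$$\frac a8\Big(\frac{|v-v'|}2-2e^{-R/32}\Big)\ge\frac a8\Big(\frac{|v-v'|}2-\frac\alpha{24}\Big). \tag{12}$$

For $x_T$, take $\gamma=1$. Then $v'=1$ and $|v-v'|>0.39$.

For $d_{\rm rob}$, take $\gamma=1/\rho$. Over $H$, the angle $\nu\theta_j$ ranges over an interval of length 2, so $v'=\cos1$. Hence $v-v'\ge e^{-1/4}-\cos1>0.238$. In both cases, (12) is at least $a/80$.

For $B^*$, again take $\gamma=1/\rho$. By symmetry, $v'=\mathbb E[\cos(\gamma Z_1)\mid\|Z\|\le\rho]$. Let $v''$ be the corresponding expectation given $\|Z\|>\rho$, so that $v=(1-\alpha)v'+\alpha v''$. Given $\|Z\|>\rho$, the variable $\|Z\|^2-\rho^2$ is exponential with mean 2, and the direction of $Z$ is uniform and independent of it. From $\cos z\le1-z^2/2+z^4/24$, we obtain
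$$v''\le1-\frac{\gamma^2(\rho^2+2)}4+\frac{\gamma^4(\rho^4+4\rho^2+8)}{64}\le1-\frac{\gamma^2}2-\frac14+\frac5{64}\le v-\frac16.$$
Thus $v'-v=\frac\alpha{1-\alpha}(v-v'')\ge\alpha/6$, and (12) is at least $a\alpha/192$. □

Both terms of (10) therefore have the right order over the class of programs in Assumption 2. Part (a) with $s=0$ and $\beta=1$ shows that the rate $R^{-1/2}$ in (1) cannot be improved uniformly over all normalized losses. Some dependence on the loss, such as that through $\omega$, is necessary.

For $s=2$, $\beta=1$ and $\alpha=R^{-1/2}/\log R$, the theorem separates the methods. In this model, the worst-case excess mean-risk of $B^*$ has order $R^{-3/2}$. That of the naïve solution has order at least $1/R$, and that of the robust solution at least $(\log R)/R$.

## 6 Examples

We return to the two test problems of [9], with $\beta=1$.

### 6.1 Newsvendor problem

Here $\xi\sim\mathcal N(\theta,10^2)$, $\Theta=[40,55]$ and $\mathbb X=[25,100]$. Before normalization, the loss is $2(x-\xi)_++10(\xi-x)_+$.

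The expected loss has the form $F(x-\theta)$, with $|F'|\le10$ and $0<F''\le12/(10\sqrt{2\pi})$. Its range has length at least 270. Assumption 2 therefore holds with
$$s=2,\qquad G=\frac{10}{270},\qquad2M=\frac{12}{2700\sqrt{2\pi}},$$
which gives $C_g\le0.135$. The sample mean clipped to $\Theta$ satisfies Assumption 3 with $\sigma^2=200$.

The optimal order quantity is $x_\theta=\theta+9.674\ldots$, and $r(x,\theta)\ge c(x-x_\theta)^2$ for some $c>0$. Also, $\operatorname{KL}(P_\theta\|P_{\theta+t})=t^2/200$. Lemma 4, Theorem 3 and Corollary 1 show that $\mathcal M_R(l)$ has order exactly $R^{-3/2}$ for every fixed $l\ge l_0$.

For a numerical comparison, let $\alpha=0.05$ and let $T_o=T$ be the clipped mean. The error in (1), as evaluated in [9], is $0.05+150\,l/\sqrt R$. A standard normal variable $Z$ satisfies $\mathbb E|Z|^3<1.6$, and its two-sided 5% tail contributes less than $0.2795$ to $\mathbb E Z^2$. Theorems 1 and 2 thus give
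$$\operatorname{Exc}_W(B^*)\le\frac{170\max w}R+\frac{65000\,l}{R^{3/2}}.$$
For the symmetric triangular density, $\max w=2/15$ and $l=4/225$. The new terms are then the smaller ones from about 450 observations onward. At $R=10^4$, the bound falls from about $0.077$ to less than $0.0035$.

### 6.2 Reliability problem

Here $\xi=\theta_1+\theta_2E$, with $E$ standard exponential and $\Theta=[15,40]\times[60,130]$. The loss is $p_1(\xi-x)_++p_2(x-\xi)_+$ with $p_1,p_2>0$. Let $\mathbb X$ be a compact interval containing all optimal replacement times
$$x_\theta=\theta_1+\theta_2\log(1+p_1/p_2).$$

The expected loss is $\theta_2F((x-\theta_1)/\theta_2)$, where $F'$ is Lipschitz and $F''(z)=(p_1+p_2)e^{-z}\mathbf 1_{\{z>0\}}$ almost everywhere. Its gradient in $\theta$ is bounded and Lipschitz, uniformly in $x$. Hence Assumption 2 holds with $s=2$, although the density is discontinuous in $\theta_1$. Since $F$ is convex and has positive curvature at its minimizer, $r(x,\theta)\ge c(x-x_\theta)^2$ for some $c>0$.

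Let $T$ be the maximum likelihood estimator projected onto $\Theta$. The sample minimum exceeds $\theta_1$ by an exponential variable of mean $\theta_2/R$. Together with Bernstein's inequality for the sample mean, this gives
$$P_\theta(\|T-\theta\|>t)\le3\exp\big(-c'R\min\{t,t^2\}\big)$$
for some $c'>0$. As $\Theta$ is bounded, Assumption 3 holds for some $\sigma$ with $T_o=T$.

Finally, $\operatorname{KL}(P_\theta\|P_{\theta+te_2})\le t^2/\theta_2^2$, so Lemma 4 applies with $v=e_2$. Again $\mathcal M_R(l)$ has order exactly $R^{-3/2}$ for every fixed $l\ge l_0$.

## 7 Conclusions

For uniformly Lipschitz and semiconcave expected losses and sub-Gaussian estimation, the confidence region solution is within $O(\alpha\log(e/\alpha)/R+R^{-3/2})$ of the optimal mean-risk. This holds uniformly over a-priori densities with a given Lipschitz constant. Neither term can be improved in order over this class, and the second is a limit for all decision functions.

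We have not optimized the constants. In the Newsvendor example, the new estimates help only from a few hundred observations onward. The best constants and the exact dependence on the dimension of $\Theta$ remain open.
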